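# Exact Polynomial Scaling of Least Squares in Online Multi-step-ahead Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Zheng bounded the regret of online least squares for $H$-step-ahead prediction of an unknown marginally stable system by $H^{4\kappa+1}$ times logarithmic factors, where $\kappa$ is the size of the largest Jordan block at eigenvalue 1. We determine how far this exponent can be lowered. For $\kappa\ge2$, with a ridge parameter and a warm-up length that do not depend on $H$, the exact exponent is $4\kappa-3+1/\kappa$. The normalized regret converges in law to an explicit functional of integrated Brownian motion. The best horizon-dependent ridge parameter gives the exponent $3\kappa-1$. Tuning the warm-up as well gives $2\kappa$, and no tuning does better. These exponents hold for every system satisfying two nondegeneracy conditions, including the one simulated by Qian and Zheng.

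**Index Terms.** Multi-step prediction, regret lower bounds, marginal stability.

## I. Introduction

Planning and predictive control require forecasts many steps ahead. For a known linear Gaussian system, the best forecast comes from the Kalman filter [1]. For an unknown system, one can regress outputs on a window of recent data. In one-step prediction, such methods have polylogarithmic regret against the Kalman filter even under marginal stability [2], [3]. Related guarantees are now available for nonstochastic noise [4].

Qian and Zheng [5] quantified the effect of the prediction horizon $H$. Their algorithm, HOP, regresses $y_{k+H}$ on about $\beta\log k$ past outputs and inputs and on the $H-1$ planned inputs. Their regret bound after $N$ rounds has order $H^{4\kappa+1}\beta^3\log^7N$. They give no lower bound, and remark that the exponent may be conservative.

The closest sharp results fix $H$ and let $N\to\infty$. For finite-order autoregressions with one unit root, Ing, Lin and Yu [6] computed the coefficient of $\log N$ in the regret. Its unit-root part has order $H^2$. For stable systems, Somalwar et al. [7] showed that fitting the planned inputs costs direct regression an extra factor $H$. These results suggest the exponent $2\kappa$. However, such limits discard terms that do not grow with $N$, and those terms can dominate a logarithmic regret for a very long time. Work on regression with delayed labels [8] treats a different, clipped forecaster and does not settle the question.

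We study HOP as $H$ and $N$ grow together. There are three contributions. First, we prove an upper bound, valid for all $N$ simultaneously, that improves on [5] in $H$ and $N$ (Theorem 1). Second, we prove a limit law for the regret (Theorem 2). It shows that the term $4\kappa$ in the exponent of [5] is real, and that $4\kappa+1$ can be lowered to $4\kappa-3+1/\kappa$ and no further. Third, we prove a lower bound that survives any warm-up (Theorem 3), which determines the best exponents obtainable by tuning (Corollary 1).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $M,c>0$ may change between lines and depend only on the system and the number $\rho$ fixed below. Convergence in law is written $\Rightarrow$. We write $X_H=\Omega_{\mathbb P}(a_H)$ if $\lim_{\epsilon\downarrow0}\limsup_{H\to\infty}\mathbb P(X_H\le\epsilon a_H)=0$.

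## II. Preliminaries and problem statement

### A. The system and its Kalman predictor

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $n_u\ge1$ inputs. The vectors $u_k\sim\mathcal N(0,I)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, and $Q,R\succ0$.

**Assumption 1.** The pair $(A,C)$ is detectable and $A$ has spectral radius 1. Its largest Jordan block on the unit circle has size $\kappa$.

As in [2], [5], the filter is in steady state. Thus $x_0\sim\mathcal N(0,P)$, independently of inputs and noises, where $P$ is the stabilizing solution of the filter Riccati equation. With Kalman gain $L$,
$$\hat x_{k+1}=A\hat x_k+Bu_k+Le_k,\qquad y_k=C\hat x_k+e_k,\qquad \hat x_0=0 .$$
The innovations $e_k\sim\mathcal N(0,\bar R)$, $\bar R\succ0$, are i.i.d. and independent of the inputs [1]. Fix $\rho\in(0,1)$ with $\|(A-LC)^j\|\le M\rho^j$.

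Let $\xi_k=(\bar R^{-1/2}e_k,u_k)$, $\mathcal G_k=\sigma(\xi_0,\dots,\xi_k)$ and $F=[L\bar R^{1/2},B]$. Then
$$y_k=\sum_{j=0}^k\Psi_j\xi_{k-j},\qquad \Psi_0=[\bar R^{1/2},0],\quad \Psi_j=CA^{j-1}F, \tag{1}$$
and $\|\Psi_j\|\le M(j+1)^{\kappa-1}$.

For $H\ge2$, the benchmark forecast and its error are
$$\bar y_{k+H}=CA^{H-1}\hat x_{k+1}+\sum_{i=1}^{H-1}CA^{H-1-i}Bu_{k+i},$$
$$r_{k+H}=y_{k+H}-\bar y_{k+H}=e_{k+H}+\sum_{i=1}^{H-1}CA^{i-1}Le_{k+H-i}. \tag{2}$$
The covariance $\Sigma$ of $r_{k+H}$ satisfies
$$M^{-1}H^{2\kappa-1}\le\operatorname{tr}\Sigma\le MH^{2\kappa-1}. \tag{3}$$
The upper bound follows from (2). For the lower bound, the future noises give $\Sigma\succeq R+\sum_{j=0}^{H-2}CA^jQ(CA^j)^\top$. By detectability, $C$ does not annihilate the eigenvector of a longest unit-circle Jordan chain. Hence $\|CA^j\|\ge j^{\kappa-1}/M$ for large $j$.

### B. The online least-squares predictor

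For a window length $p$, split the regressor into past and future parts:
$$z_t=(y_{t-p+1},\dots,y_t,u_{t-p+1},\dots,u_t),\qquad f_t=(u_{t+1},\dots,u_{t+H-1}).$$
Unrolling the filter gives [5, Theorem 1]
$$y_{t+H}=G^zz_t+G^ff_t+b_t+r_{t+H},\qquad b_t=CA^{H-1}(A-LC)^p\hat x_{t-p+1}. \tag{4}$$
The blocks of $G^z$ are those of $CA^{H-1}(A-LC)^j[L,B]$, $j<p$. The blocks of $G^f$ are $CA^jB$, $j\le H-2$. So $G=[G^z,G^f]$ has $\|G\|_F^2\le MH^{2\kappa-1}$.

HOP has a warm-up length $T\ge1$, a ridge parameter $\lambda$ and a window parameter $\beta$. Epoch $l\ge1$ consists of the rounds $T_l\le k\le2T_l-2$, where $T_l=2^{l-1}T+1$, and uses $p=\lceil\beta\log T_l\rceil$. At round $k$, the last labelled sample has index $\tau=k-H$. The forecast is $\tilde y_{k+H}=\tilde G^zz_k+\tilde G^ff_k$, where
$$\tilde G=\arg\min_{\Theta}\ \sum_{t=p}^{\tau}\|y_{t+H}-\Theta^zz_t-\Theta^ff_t\|^2+\lambda\|\Theta\|_F^2 . \tag{5}$$
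This is the estimate analyzed in [5]. If $\tau<p$, the forecast is zero. Throughout,
$$\lambda\ge1,\qquad \beta\ge\max\Big\{1,\frac{\kappa+1}{\log(1/\rho)}\Big\}. \tag{6}$$

### C. Problem statement

With $d_k=\tilde y_{k+H}-\bar y_{k+H}$, define
$$\mathcal R_N=\sum_{k=T+1}^N\big(\|y_{k+H}-\tilde y_{k+H}\|^2-\|r_{k+H}\|^2\big),\qquad \mathcal L_N=\sum_{k=T+1}^N\|d_k\|^2 .$$
We seek the smallest $\gamma$ for which $\mathcal R_N\le H^\gamma\operatorname{polylog}(N+H)$ with high probability, uniformly in $H$ and $N$. Uniformity is what gives the exponent meaning. For fixed $H$, Theorem 1 shows that $\log^7N$ eventually absorbs any power of $H$.

In limits as $H\to\infty$, the system is fixed and $T,\lambda,\beta,N$ are deterministic functions of $H$. We then assume $\beta=O(\log H)$, which covers the choice in [5].

## III. Main results

### A. An improved regret guarantee

Put
$$\mu=\lambda+n_u(H-1),\qquad \ell_k=\log\frac{k+H}{\delta},\qquad s_0=\max\{T-H,\ \mu^{1/(2\kappa)}\}.$$
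Note that $\mu\ge H$.

**Theorem 1.** Suppose Assumption 1 holds, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, for all $N>T$,
$$\mathcal R_N\le M(\beta\ell_0)^c\Big(\frac{H^{4\kappa-2}}{s_0^{2\kappa-2}}+\frac\mu\lambda H^{2\kappa}\Big)+M\mu H^{2\kappa-1}\beta^2\ell_N^5 .$$
The first term can be omitted if $T\ge MH(\beta\ell_0)^c$.

Letting $\delta\to0$ gives $\limsup_N\mathcal R_N/\log^5N\le M\mu H^{2\kappa-1}\beta^2$ almost surely. The first term is a start-up cost. For fixed $T$ and $\lambda$ and $\kappa\ge2$, it is $H^{4\kappa-3+1/\kappa}$ up to logarithms.

### B. A limit law for the regret

**Assumption 2.** We have $\kappa\ge2$, and 1 is the only eigenvalue on the unit circle with a Jordan block of size $\kappa$.

Let $\Pi$ be the spectral projector of $A$ at 1. Put $D=C(A-I)^{\kappa-1}\Pi F$ and $g(v)=v_+^{\kappa-1}/(\kappa-1)!$. The Jordan form gives
$$\Psi_j=g(j)D+O\big((j+1)^{\kappa-2}\big), \tag{7}$$
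and (3) forces $D\ne0$. For a standard Brownian motion $\mathcal B$ in $\mathbb R^{m+n_u}$, define
$$W(x)=D\int_0^xg(x-v)\,d\mathcal B(v),\qquad J(x)=\int_0^xW,\qquad S(x)=\int_0^xWW^\top .$$
Let $\zeta$ be an independent copy of $W(1)$, and set
$$\Xi=\|\zeta\|^2\int_0^\infty\Big(J(x)^\top\big(I+S(x)\big)^{-1}\zeta\Big)^2dx .$$
The time scale and the normalization are
$$s_*=\Big(\frac{\mu}{\beta\log H}\Big)^{1/(2\kappa)},\qquad a_H=\frac{H^{4\kappa-2}}{s_*^{2\kappa-2}}=H^{4\kappa-2}\Big(\frac{\beta\log H}{\mu}\Big)^{1-1/\kappa}.$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\lambda\le H^\kappa$, and $(T-H)_+=o(s_*)$. Then $0<\Xi<\infty$ almost surely, and as $H\to\infty$,
$$a_H^{-1}\inf_{N\ge2H}\mathcal R_N\Rightarrow\Xi .$$
If also $\lambda\le H^{\kappa-\epsilon}$ for some fixed $\epsilon>0$, then $\mathcal R_N/a_H\Rightarrow\Xi$ whenever $N\ge2H$ and $\log N=H^{o(1)}$.

The warm-up condition allows any fixed $T$. It also allows waiting for any polylogarithmic number of labelled samples.

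The mechanism is as follows. When $\tau\ll H$, all labels are close to $y_H$, of size $H^{\kappa-1/2}$, while their regressors have size $\tau^{\kappa-1/2}$. Least squares fits a slope of order $(H/\tau)^{\kappa-1/2}$, a spurious regression in the sense of [9]. It then applies this slope to the current output, again of size $H^{\kappa-1/2}$.

The planned inputs raise the effective ridge from $\lambda$ to $\mu$, an instance of the implicit regularization described in [10]. This restrains the slope until $p\tau^{2\kappa}\approx\mu$, that is, until $\tau\approx s_*$. About $s_*$ rounds therefore incur squared error $H^{4\kappa-2}s_*^{1-2\kappa}$ each.

### C. The limits of tuning

**Assumption 3.** The input excites a longest Jordan chain, in the sense that $\|G^f\|_F^2\ge H^{2\kappa-1}/M$ for large $H$.

Under Assumption 2, this says that $C(A-I)^{\kappa-1}\Pi B\neq0$.

**Theorem 3.** Suppose Assumption 1 holds, and either $\lambda\le H$ or Assumption 3 holds. Let $k_0=\max\{T,H^2\}$ and suppose $N/k_0\to\infty$. Then
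$$\mathcal R_N=\Omega_{\mathbb P}\Big(\sum_{k=k_0+1}^N\omega_k\Big),\qquad \omega_k=H^{2\kappa}\frac{k+\lambda^2/H}{(k+\lambda)^2}\ge\frac{H^{2\kappa}}{4k}.$$

This theorem does not use Assumption 2. Hence, in a uniform bound, $\kappa$ must count every eigenvalue on the unit circle, as it does in [2], and not only the eigenvalue 1.

**Corollary 1.** Suppose Assumptions 1–3 hold, $N\ge H\max\{T,H^\kappa\}$, and $\log N=H^{o(1)}$. Then $\mathcal R_N=H^{\gamma+o_{\mathbb P}(1)}$, with $\gamma$ as follows.

| Warm-up | Ridge | Exact exponent $\gamma$ |
|---|---|---|
| $T\le H$ | $\lambda\le H$ | $4\kappa-3+1/\kappa$ |
| $T\le H$ | $\lambda=H^\kappa$ | $3\kappa-1$ |
| $T\ge2H$ | $\lambda=H$ | $2\kappa$ |
| $T\ge H^{1+\epsilon}$, $\epsilon>0$ fixed | $\lambda\le H$ | $2\kappa$ |

When $T\le H$, every $\lambda$ gives $\mathcal R_N=\Omega_{\mathbb P}(H^{3\kappa-1})$. Every pair $(T,\lambda)$ gives $\mathcal R_N=\Omega_{\mathbb P}(H^{2\kappa})$.

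The gain in the third row does not come from leaving the warm-up uncharged. Forecasting zero for $2H$ rounds costs only $O_{\mathbb P}(H^{2\kappa})$.

## IV. Technical proofs

### A. Three lemmas

Fix a round $k$ with window $p$, and write $\ell=\ell_k$. Then $p\le2\beta\ell$. If $\tau\ge p$, there are $s=\tau-p+1$ samples. Let $\mathbf Z,\mathbf U,\mathbf Y,\mathbf R,\mathbf B$ have rows $z_t^\top,f_t^\top,y_{t+H}^\top,r_{t+H}^\top,b_t^\top$ for $p\le t\le\tau$. Put
$$V_t^z=\lambda I+\sum_{j=p}^tz_jz_j^\top,\qquad \Delta=\tilde G-G=[\Delta^z,\Delta^f].$$
The symbol $\Lambda_k$ stands for any factor of the form $M(\beta\ell_k)^c$. The following lemmas are proved in the Appendix.

**Lemma 1.** With probability at least $1-\delta/4$, the following hold for every $k>T$, where (b)–(d) assume $\tau\ge p$.

(a) For $0\le t\le k+H$,
$$\|u_t\|^2\le M\ell,\qquad \|y_t\|^2+\|\hat x_t\|^2\le M(t+1)^{2\kappa-1}\ell,\qquad \|r_{t+H}\|^2\le MH^{2\kappa-1}\ell .$$

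(b) The input matrix satisfies
$$\|\mathbf U^\top\mathbf U-sI\|\le M\ell^{3/2}(\sqrt{sH}+H),$$
$$\|\mathbf U\mathbf U^\top-n_u(H-1)I\|\le M\ell^{3/2}(\sqrt{sH}+s).$$

(c) We have $\log\det(V_k^z/\lambda)\le M\beta\ell^2$ and $\|\mathbf U^\top\mathbf R\|_F^2\le MsH^{2\kappa}\ell^2$. Also,
$$\|(V^z_\tau)^{-1/2}\mathbf Z^\top\mathbf U\|_F^2\le MH\beta\ell^2,\qquad \|(V^z_\tau)^{-1/2}\mathbf Z^\top\mathbf R\|_F^2\le MH^{2\kappa}\beta\ell^2 .$$

(d) For $\Theta\in\{\tilde G^f,\Delta^f\}$, $\|\Theta f_k\|^2\le M\ell\|\Theta\|_F^2$.

The next lemma measures how far the current regressor lies outside the labelled ones.

**Lemma 2.** With probability at least $1-\delta/4$, for every $k>T$ with $\tau\ge p$ and every $p\le t\le k$,
$$z_t^\top(I+\mathbf Z^\top\mathbf Z)^{-1}z_t\le\Lambda_k\,k^{2\kappa-1}\tau^{-2\kappa}.$$

**Lemma 3.** Fix $\eta\in(0,1]$. With probability at least $1-\delta/2$, for all $N>T$,
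$$|\mathcal R_N-\mathcal L_N|\le\eta\mathcal L_N+M\eta^{-1}H^{2\kappa}\log(8/\delta).$$

### B. Proof of Theorem 1

Work on the events of the three lemmas, with $\eta=1$. It suffices to bound $\mathcal L_N$.

Let $T_*=M_1H(\beta\ell_0)^{c_1}\ge2H$, with $M_1,c_1$ large. Since $\ell_k=\ell_0+\log(1+k/H)$, we can choose these constants so that every $k>T_*$ satisfies
$$s\ge k/2,\qquad \Lambda_k\sqrt{H/k}\le1/2 \tag{8}$$
for the finitely many factors $\Lambda_k$ used in step 2.

*1) Rounds $k\le T_*$.* Here every $\Lambda_k$ is bounded by a factor $\Lambda_0$. Lemma 1(a) gives $\|\bar y_{k+H}\|^2\le\Lambda_0H^{2\kappa-1}$, which settles the rounds with $\tau<p$. For the other rounds it gives
$$\|\mathbf Y\|_F^2\le\Lambda_0\tau H^{2\kappa-1},\qquad \|\mathbf Z\|^2\le\Lambda_0\tau^{2\kappa},\qquad \|z_k\|^2\le\Lambda_0H^{2\kappa-1}.$$

Let $K=\lambda I+\mathbf U\mathbf U^\top$, with smallest eigenvalue $\mu_-$. By Lemma 1(b), $\|K\|\le\Lambda_0\mu$. Minimizing (5) over $\Theta^f$ leaves the objective
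$$\lambda\|K^{-1/2}(\mathbf Y-\mathbf Z\Theta^{z\top})\|_F^2+\lambda\|\Theta^z\|_F^2 .$$
Solving this problem, and comparing its minimum with its value at $\Theta^z=0$, gives
$$\tilde G^z=\mathbf Y^\top K^{-1}\mathbf Z\,(I+\mathbf Z^\top K^{-1}\mathbf Z)^{-1},\qquad \|\tilde G^f\|_F^2\le\|\mathbf Y\|_F^2/\mu_- . \tag{9}$$

For any matrix $X$, the quantity $\|X(I+X^\top X)^{-1}z\|^2$ is at most both $z^\top(I+X^\top X)^{-1}z$ and $\|X\|^2\|z\|^2$. Take $X=K^{-1/2}\mathbf Z$, for which $(I+X^\top X)^{-1}\preceq\|K\|(I+\mathbf Z^\top\mathbf Z)^{-1}$. Lemmas 1(d) and 2 then give
$$\|\tilde y_{k+H}\|^2\le\Lambda_0\frac{\tau H^{2\kappa-1}}{\mu_-}\Big(1+H^{2\kappa-1}\min\Big\{\frac{\mu}{\tau^{2\kappa}},\frac{\tau^{2\kappa}}{\mu_-}\Big\}\Big).$$

If $\tau\le H/(M\ell^3)$ with $M$ large, Lemma 1(b) gives $\mu_-\ge\mu/2$. Otherwise $H/\Lambda_0\le\tau\le\Lambda_0H$, and we use $\mu_-\ge\lambda$ and the first entry of the minimum. In both cases,
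$$\|d_k\|^2\le\Lambda_0\Big(\frac\mu\lambda H^{2\kappa-1}+H^{4\kappa-2}\min\Big\{\tau^{1-2\kappa},\frac{\tau^{2\kappa+1}}{\mu^2}\Big\}\Big). \tag{10}$$
The two entries of this minimum cross at $\tau=\mu^{1/(2\kappa)}$. Its sum over $(T-H)_+<\tau\le T_*$ is therefore at most $\Lambda_0s_0^{2-2\kappa}$. This yields the first term of the theorem. If $T\ge T_*$, there are no such rounds.

*2) Rounds $k>T_*$.* Let
$$V=\lambda I+[\mathbf Z,\mathbf U]^\top[\mathbf Z,\mathbf U],\qquad \bar V=\operatorname{diag}\big(V_\tau^z,(\lambda+s)I\big).$$
Lemma 1(b),(c) and (8) give $\|\mathbf U\|^2\le2s$ and $\|\bar V^{-1/2}V\bar V^{-1/2}-I\|\le1/2$.

Since $T_l\ge k/2$, condition (6) gives $\rho^{2p}\le(2/k)^{2\kappa+2}$. Hence
$$\|b_t\|^2\le MH^{2\kappa-2}\ell/k^3\qquad(p\le t\le k). \tag{11}$$
By (4), the normal equations are
$$V\Delta^\top=[\mathbf Z,\mathbf U]^\top(\mathbf R+\mathbf B)-\lambda G^\top . \tag{12}$$
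Multiplying by $V^{-1/2}$ gives
$$\|\Delta V^{1/2}\|_F\le\sqrt2\,\|\bar V^{-1/2}[\mathbf Z,\mathbf U]^\top\mathbf R\|_F+\|\mathbf B\|_F+\sqrt\lambda\,\|G\|_F .$$
With Lemma 1(c), this implies
$$\|\Delta\bar V^{1/2}\|_F^2\le M\mu H^{2\kappa-1}\beta\ell^2 . \tag{13}$$
Now $d_k=\Delta^zz_k+\Delta^ff_k-b_k$, so Lemma 1(d) gives
$$\|d_k\|^2\le M\mu H^{2\kappa-1}\beta\ell^2\big(z_k^\top(V^z_\tau)^{-1}z_k+\ell/k\big). \tag{14}$$

By Lemma 2 and (8), $\sum_{t=\tau+1}^kz_t^\top(V_\tau^z)^{-1}z_t\le1$, so $V_k^z\preceq2V_\tau^z$. As in [11],
$$z_k^\top(V^z_\tau)^{-1}z_k\le2z_k^\top(V^z_k)^{-1}z_k\le2\log\frac{\det V_k^z}{\det V_{k-1}^z}.$$
Within an epoch, the right side telescopes to at most $M\beta\ell_N^2$. There are at most $M\ell_N$ epochs. Summing (14) gives the second term of the theorem. ∎

### C. Proof of Theorem 2

*1) The limit is positive and finite.* For $\theta\in[1/2,2]$, let
$$\phi_\theta(x)=\zeta\,J(x)^\top(\theta I+S(x))^{-1}\zeta ,$$
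so that $\Xi=\int_0^\infty\|\phi_1\|^2$. Let $\sigma(x)$ be the smallest eigenvalue of $S(x)$ on the range of $D$. That range contains $\zeta$ and $J(x)$. By Cauchy–Schwarz, $J(x)J(x)^\top\preceq xS(x)$, and hence
$$\|\phi_\theta(x)\|^2\le\frac{x\,\|\zeta\|^4}{1/2+\sigma(x)}. \tag{15}$$

Let $\chi_1,\dots,\chi_{m+2}$ be the coefficients of $W$ on $[0,1]$ along the first $m+2$ Karhunen–Loève eigenfunctions of the corresponding scalar process. They are independent centered Gaussian vectors whose covariances are positive multiples of $DD^\top$. Bessel's inequality gives $S(1)\succeq\sum_i\chi_i\chi_i^\top$.

A Wishart matrix with $m+2$ degrees of freedom in dimension at most $m$ has an integrable inverse. So $\mathbb E\,\sigma(1)^{-1}<\infty$. By scaling, $\sigma(x)$ has the law of $x^{2\kappa}\sigma(1)$. Since $\kappa\ge2$, the right side of (15) is almost surely integrable on $(0,\infty)$.

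Almost surely, $(I+S(1))^{-1}J(1)$ is a nonzero vector in the range of $D$. The vector $\zeta$ is independent of it and nondegenerate on that range. Thus $\phi_1(1)\ne0$, and $\Xi>0$ by continuity.

*2) Coupling.* Use Lemmas 1–3 with $\delta=1/H$. Fix a small $\alpha>0$, and put $t_1=\lceil H^\alpha s_*\rceil$ and $X=t_1/s_*$. Write $O_*$ for a quantity of norm at most $X^cH^{-1/(2\kappa)}$, uniformly in all indices, with probability tending to 1. Here $c$ does not depend on $\alpha$, and powers of $X$ absorb constants and logarithms.

Since $H\le\mu\le MH^\kappa$ and $\kappa\ge2$, both $1/s_*$ and $\sqrt{t_1/H}$ are $O_*$. We take $\alpha$ so small that each of the finitely many $O_*$ bounds below is at most $1/X$.

Realize $\xi_i=\mathcal B(i+1)-\mathcal B(i)$, and set
$$W(x)=s_*^{1/2-\kappa}D\int_0^{xs_*}g(xs_*-v)\,d\mathcal B(v)\qquad(0\le x\le X),$$
$$\zeta=(H-t_1)^{1/2-\kappa}D\int_{t_1}^Hg(H-v)\,d\mathcal B(v).$$
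These use disjoint increments, so they have the joint law specified in Section III-B. By scaling, with probability tending to 1, $\|\zeta\|\le X$ and $\|W\|+\|W'\|\le X^\kappa$ on $[0,X]$.

Equations (1) and (7) and the Itô isometry give
$$\mathbb E\|s_*^{1/2-\kappa}y_t-W(t/s_*)\|^2\le MX^{2\kappa-3}s_*^{-2}\qquad(0\le t\le t_1),$$
$$\mathbb E\|H^{1/2-\kappa}y_t-\zeta\|^2\le Mt_1/H\qquad(H\le t\le H+t_1).$$
In the first line, the unnormalized integrands differ by $O(t_1^{\kappa-2})$. In the second, they differ by $O(H^{\kappa-1})$ on $[0,t_1]$ and by $O(t_1H^{\kappa-2})$ elsewhere. By Gaussian tails and a union bound, both differences are $O_*$.

*3) The forecasts for $1\le\tau\le t_1$.* Put $\theta=\beta\log H/p$, which tends to 1 uniformly over these rounds. For $\tau\ge p$, normalize
$$\hat{\mathbf Z}=\frac{\mathbf Z}{\sqrt p\,s_*^\kappa},\qquad \hat{\mathbf Y}=\frac{\mathbf Y}{H^{\kappa-1/2}\sqrt{s_*}},\qquad \hat z=\frac{z_k}{\sqrt p\,H^{\kappa-1/2}},\qquad \hat K=\frac K\mu .$$
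Since $\mu=\theta ps_*^{2\kappa}$, equation (9) becomes
$$\tilde G^zz_k=H^{2\kappa-1}s_*^{1/2-\kappa}\;\hat{\mathbf Y}^\top\hat K^{-1}\hat{\mathbf Z}\,\big(\theta I+\hat{\mathbf Z}^\top\hat K^{-1}\hat{\mathbf Z}\big)^{-1}\hat z . \tag{16}$$

Let $E=p^{-1/2}[I_m,\dots,I_m,0]^\top$, with $p$ identity blocks, so that $E^\top E=I$. Step 2 and Lemma 1(a) show that:

- row $t$ of $\hat{\mathbf Z}$ is $s_*^{-1/2}(EW(t/s_*)+O_*)^\top$;
- every row of $\hat{\mathbf Y}$ is $s_*^{-1/2}(\zeta+O_*)^\top$;
- $\hat z=E\zeta+O_*$.

Lemma 1(b) gives $\hat K^{-1}=I+O_*$. There are at most $Xs_*$ rows, and $p/s_*=O_*$. Replacing Riemann sums by integrals, for every $x\in[(\tau-1)/s_*,\tau/s_*]$ we get
$$\hat{\mathbf Y}^\top\hat K^{-1}\hat{\mathbf Z}=\zeta J(x)^\top E^\top+O_*,\qquad \hat{\mathbf Z}^\top\hat K^{-1}\hat{\mathbf Z}=ES(x)E^\top+O_* .$$
The inverse of $\theta I$ plus any positive semidefinite matrix has norm at most 2. So these errors remain $O_*$ when substituted in (16). Also $E^\top(\theta I+ESE^\top)^{-1}E=(\theta I+S)^{-1}$.

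By (9) and Lemma 1, the remaining terms $\tilde G^ff_k$ and $\bar y_{k+H}$ have norm at most $\Lambda_0H^{\kappa-1/2}$. Their ratio to the prefactor in (16) is at most $\Lambda_0(s_*/H)^{\kappa-1/2}=O_*$. Therefore
$$d_k=H^{2\kappa-1}s_*^{1/2-\kappa}\big(\phi_\theta(x)+O_*\big). \tag{17}$$
This also holds for $1\le\tau<p$, where the forecast is zero and $J(x)=O_*$.

*4) Summation.* By (17),
$$a_H^{-1}\sum_{(T-H)_+<\tau\le t_1}\|d_{H+\tau}\|^2=\int_{(T-H)_+/s_*}^X\|\phi_{\theta(x)}(x)+O_*\|^2dx .$$
The $O_*$ term has $L^2$ norm at most $X^{-1/2}\to0$. The function $\theta(x)$ is deterministic and tends uniformly to 1, and the limits of integration tend to $0$ and $\infty$. By (15) and dominated convergence, the integral converges in law to $\Xi$.

By the first step of Section IV-B, in particular (10), all other rounds $k\le T_*$ contribute at most
$$\Lambda_0\big(a_HX^{2-2\kappa}+H^{2\kappa}\mu/\lambda\big).$$
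The first part is $o(a_H)$ because $X\ge H^\alpha$. The second is also $o(a_H)$:

- If $\lambda\le H$, then $\mu/\lambda\le MH$ and $a_H\ge H^{4\kappa-3+1/\kappa}/M\ge H^{2\kappa+1+1/\kappa}/M$.
- If $H<\lambda\le H^\kappa$, then $\mu/\lambda\le M$ and $a_H\ge H^{3\kappa-1}/M\ge H^{2\kappa+1}/M$.

Thus $\mathcal L_{2H}/a_H\Rightarrow\Xi$. Since $\mathcal L_N$ is nondecreasing, Lemma 3 with $\eta=H^{-1/2}$ proves the first limit.

By the second step of Section IV-B, the rounds $T_*<k\le N$ add at most
$$M\mu H^{2\kappa-1}\beta^2\ell_N^5\le Ma_H(\mu/H^\kappa)^{2-1/\kappa}\beta^2\ell_N^5 .$$
This is $o(a_H)$ under the additional hypotheses, which proves the second limit. ∎

### D. Proof of Theorem 3

We use the Carbery–Wright inequality [12, Theorem 8] in the following form. If $\varphi\ge0$ is a nonzero polynomial of degree at most 4 in a standard Gaussian vector of any dimension, then
$$\mathbb P(\varphi\le\epsilon\,\mathbb E\varphi)\le C_0\epsilon^{1/4} \tag{18}$$
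for an absolute constant $C_0$.

Take $\delta=1/H$ in Lemma 1. For large $H$ we have $k_0\ge T_*$. For $k>k_0$, the second block row of (12) reads
$$(\lambda I+\mathbf U^\top\mathbf U)\Delta^{f\top}=\big(\mathbf U^\top\mathbf R-\lambda G^{f\top}\big)+\big(\mathbf U^\top\mathbf B-\mathbf U^\top\mathbf Z\Delta^{z\top}\big).$$
Let $\varphi$ be the squared Frobenius norm of the first bracket. It is a polynomial of degree 4 in the $\xi_t$. Each column of $\mathbf U$ is standard Gaussian and independent of $\mathbf R$. By (3), under either hypothesis,
$$\mathbb E\varphi=s\,n_u(H-1)\operatorname{tr}\Sigma+\lambda^2\|G^f\|_F^2\ge M^{-1}H^{2\kappa}(k+\lambda^2/H).$$

By (11), (13) and Lemma 1(c), the second bracket has squared Frobenius norm at most $\Lambda_k\mu H^{2\kappa}$. Its ratio to $\mathbb E\varphi$ is at most
$$\Lambda_k\frac{\lambda+H}{k+\lambda^2/H}\le\Lambda_k\sqrt{H/k},$$
which tends to zero uniformly over $k\ge H^2$. Moreover, $\|\lambda I+\mathbf U^\top\mathbf U\|\le2(\lambda+k)$. So for fixed $\epsilon>0$ and large $H$, (18) gives
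$$\mathbb P\big(\|\Delta^f\|_F^2\le\epsilon\omega_k/M\big)\le C_0\epsilon^{1/4}+1/H\qquad\text{for every }k>k_0.$$

Given $\mathcal G_k$, the vector $f_k$ is standard Gaussian. Then $\|d_k\|^2$ is a quadratic polynomial in $f_k$ with mean at least $\|\Delta^f\|_F^2$. A second use of (18) gives
$$\mathbb P\big(\|d_k\|^2\le\epsilon^2\omega_k/M\big)\le2C_0\epsilon^{1/4}+1/H .$$

Call round $k$ bad if this event occurs. By Markov's inequality, the bad rounds carry more than half of $\sum\omega_k$ with probability at most $4C_0\epsilon^{1/4}+2/H$. Hence $\mathcal L_N=\Omega_{\mathbb P}(\sum\omega_k)$.

Finally, $\sum\omega_k/H^{2\kappa}\to\infty$ because $N/k_0\to\infty$. Lemma 3, with $\eta=1/2$ and an arbitrarily small fixed $\delta$, transfers the bound to $\mathcal R_N$. ∎

### E. Proof of Corollary 1

Theorem 1 gives all four upper bounds. Theorem 2 gives the lower bound in the first row, and Theorem 3 gives $\Omega_{\mathbb P}(H^{2\kappa})$ for every tuning.

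Now let $T\le H$. Along the subsequence where $\lambda\le H^\kappa$, Theorem 2 applies with $a_H\ge H^{3\kappa-1}/M$. Along the subsequence where $\lambda>H^\kappa$, we have $\omega_k\ge H^{2\kappa-1}/9$ for $H^\kappa<k\le2H^\kappa$, and Theorem 3 applies. Both give $\Omega_{\mathbb P}(H^{3\kappa-1})$. ∎

## V. An example

The marginally stable system simulated in [5] is
$$A=\begin{bmatrix}1&0.5&0\\0&1&0.5\\0&0&0.9\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix}.$$
It is observable, has $\kappa=2$, and satisfies $CA^jB\sim2.5j$. So Assumptions 1–3 hold. The exponent in [5] is $9$. The exact exponents are $11/2$ for fixed $T$ and $\lambda$, $5$ for the best $\lambda$, and $4$ for the best pair $(T,\lambda)$.

The experiments in [5] use $T=400$ and $H\le12$, so the warm-up hides the start-up cost. Between consecutive horizons in their Table I, the slopes of $\log\mathcal R_N$ against $\log H$ are $2.01$, $2.96$, $3.21$, $3.54$ and $3.85$. This is consistent with the exponent $4$, although such short horizons cannot confirm it.

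## VI. Conclusion

For $\kappa\ge2$, the exponent $4\kappa+1$ of [5] can be reduced to $4\kappa-3+1/\kappa$, and no further unless the warm-up or the ridge depends on $H$. Tuning the ridge gives $3\kappa-1$. The choice $T=2H$, $\lambda=H$ requires no knowledge of the system and gives the best exponent available to HOP, namely $2\kappa$.

Our lower bounds concern HOP, not all predictors, and we do not claim that the power of $\log N$ is optimal. The exponent is not determined for warm-ups between the ranges of Theorem 2 and Corollary 1. For $\kappa=1$, Theorems 1 and 3 give the exponent $2$ when $\lambda=H$, but only place it between $2$ and $3$ when $T$ and $\lambda$ are fixed.

## Appendix

Call a bound at round $k$ *likely* if, for any prescribed $C_1$, enlarging its constants makes its failure probability at most $e^{-C_1\ell}=(\delta/(k+H))^{C_1}$. Likely bounds survive a union over polynomially many indices in $k+H$, followed by a union over all rounds. It therefore suffices to show that the claims of Lemmas 1 and 2 are likely.

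We repeatedly use the following tail bound for a centered Gaussian vector $\chi$:
$$\mathbb P\big(\|\chi\|^2>Mx\,\mathbb E\|\chi\|^2\big)\le e^{-x}\qquad(x\ge1). \tag{19}$$

### A. Proof of Lemma 1

Part (a) follows from (19), (3) and $\|A^j\|\le M(j+1)^{\kappa-1}$. For (d), note that $\tilde G$ is $\mathcal G_k$-measurable and $f_k$ is independent of $\mathcal G_k$, and apply (19) conditionally.

For (b), let $h_t=(\chi_{t+1},\dots,\chi_{t+a})$, $1\le t\le b$. Here the $\chi_j$ are i.i.d. standard Gaussian vectors of dimension at most $n_u$, and $a,b\le k+H$. We claim that the following bound is likely:
$$\Big\|\sum_th_th_t^\top-bI\Big\|\le M\ell^{3/2}(\sqrt{ab}+a). \tag{20}$$

Split the indices into $\lceil b/a\rceil$ intervals of length $a$, the last possibly shorter. Let $X_i$ be the sum of $h_th_t^\top$ over interval $i$. The $X_i$ with even index are independent, as are those with odd index.

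For one coordinate of $\chi$, the windows in an interval form a Hankel matrix. With its rows reversed, this is a submatrix of a $2a\times2a$ Gaussian circulant. The circulant is normal, and its eigenvalues are complex Gaussians with second moment $2a$. Hence $\mathbb P(\|X_i\|>Max)\le Mae^{-x}$ for $x\ge1$.

Replace $X_i$ by zero when its norm exceeds $Ma\ell$, with $M$ large. It is likely that no $X_i$ changes, and the sum of the means moves by at most 1.

The matrix Hoeffding inequality [13, Theorem 1.3] concerns a sum of $q$ independent centered symmetric $d\times d$ matrices, each of norm at most $\varrho$. It states that the sum has norm at least $x$ with probability at most $2de^{-x^2/(8q\varrho^2)}$. Applying it to each parity proves (20). Part (b) follows by applying (20) to the rows of $\mathbf U$, and then to the columns belonging to each input coordinate.

For (c), part (a), $\lambda\ge1$ and $p\le k$ give $\log\det(V_k^z/\lambda)\le Mp\ell\le M\beta\ell^2$. Given the innovations, each entry of $\mathbf U^\top\mathbf R$ is centered Gaussian with variance at most $\|\mathbf R\|_F^2$. By (a), this is at most $MsH^{2\kappa-1}\ell$. Applying (19) to the $O(H)$ entries gives the second bound.

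For the last two bounds we use [14, Theorem 1]. If $z_t$ is predictable and the adapted scalars $\chi_t$ are conditionally standard Gaussian, then with probability at least $1-e^{-x}$,
$$\Big\|(V_\tau^z)^{-1/2}\sum_{t=p}^\tau z_t\chi_t\Big\|^2\le\log\det(V_\tau^z/\lambda)+2x .$$
Take $\chi_t$ to be a coordinate of $\xi_{t+j}$, with $1\le j\le H$ and filtration $(\mathcal G_{t+j})_t$. It is likely that all these quantities are at most $M\beta\ell^2$. Summing over the columns of $\mathbf U$ gives the third bound. Equation (2), the triangle inequality and $\sum_{j<H}\|\Psi_j\|\le MH^\kappa$ give the fourth. ∎

### B. Proof of Lemma 2

*1) A growth inequality.* If a scalar sequence $(h_j)$ satisfies the recursion given by the minimal polynomial of $A$, then
$$\sum_{j<q'}|h_j|^2\le M(q'/q)^{2\kappa-1}\sum_{j<q}|h_j|^2\qquad(n\le q\le q'). \tag{21}$$
Indeed, the solution space has a basis consisting of exponentially decaying sequences and sequences $j^i\omega^j$ with $|\omega|=1$ and $i<\kappa$. Each basis sequence satisfies (21).

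Normalize the basis sequences in the Euclidean norm on $\{0,\dots,q-1\}$. Their Gram matrix is positive definite for each $q\ge n$. As $q\to\infty$, it converges to a positive definite block-diagonal matrix. The limit has one normalized Hilbert matrix for each $\omega$ and one block for the decaying sequences. The eigenvalues are therefore bounded above and below uniformly in $q\ge n$, so (21) extends to linear combinations.

Write $z_t=\sum_{j=0}^t\Phi_j\xi_{t-j}$, with covariance $\Gamma_t=\sum_{j\le t}\Phi_j\Phi_j^\top$. For any vector $v$, each coordinate of $(v^\top\Phi_{p+j})_{j\ge0}$ satisfies the recursion. Hence
$$\Gamma_t\preceq\Gamma_k\preceq M(k/b)^{2\kappa-1}\Gamma_b\qquad\big(p\le t\le k,\ \ 2(p+n)\le b\le k\big). \tag{22}$$
Also $\Gamma_b\succ0$, since, given $\mathcal G_{b-p}$, the vector $z_b$ is an invertible affine function of $\xi_{b-p+1},\dots,\xi_b$.

*2) A lower bound on the Gram matrix.* We follow the block small-ball method of [15]. Let $\nu=\lceil M_2p\ell\rceil$ with $M_2$ large, and let $b=\lfloor\tau/(4\nu)\rfloor$. If $b<2(p+n)$, then $\tau\le\Lambda_k$, and the lemma follows from the likely bound $\|z_t\|^2\le\Lambda_kk^{2\kappa-1}$.

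Otherwise put $\bar z_t=\Gamma_b^{-1/2}z_t$. By (19) and (22), it is likely that
$$\|\bar z_t\|^2\le\varrho:=Mp\ell(k/b)^{2\kappa-1}\qquad(p\le t\le k).$$

Fix a unit vector $v$. Given $\mathcal G_{t-b-1}$, the variable $v^\top\bar z_t$ is Gaussian with variance 1. So the conditional mean of $\exp(-(v^\top\bar z_t)^2)$ is at most $3^{-1/2}$.

For $0\le j\le b$, the progressions $\{p+j+i(b+1):1\le i\le\nu\}$ are disjoint and lie in $[p,\tau]$. Along each one, iterated conditioning and Markov's inequality give
$$\mathbb P\Big(\sum(v^\top\bar z_t)^2\le\nu/4\Big)\le e^{\nu/4}3^{-\nu/2}\le e^{-\nu/4}.$$
Thus $\sum_{t=p}^\tau(v^\top\bar z_t)^2\ge\tau/16$, except with probability $(b+1)e^{-\nu/4}$.

The unit sphere has a net of mesh $1/(8\sqrt\varrho)$ with at most $e^{Mp\ell}$ points, where $M$ does not depend on $M_2$. For large $M_2$, the last inequality is likely to hold on the whole net. Passing from a net point to a nearby unit vector changes the square root of the sum by at most $\sqrt\tau/8$. Therefore $\mathbf Z^\top\mathbf Z\succeq\tau\Gamma_b/64$, and
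$$z_t^\top(I+\mathbf Z^\top\mathbf Z)^{-1}z_t\le64\varrho/\tau .$$
Since $b\ge\tau/(8\nu)$, this proves the lemma. ∎

### C. Proof of Lemma 3

We have $\mathcal R_N-\mathcal L_N=-2\sum_kd_k^\top r_{k+H}$. Let $\mathcal H_k$ be generated by all inputs and by $e_0,\dots,e_k$. Then $d_k$ is $\mathcal H_k$-measurable. The vector $r_{k+H}$ is $\mathcal H_{k+H}$-measurable and independent of $\mathcal H_k$.

Put $\vartheta=\eta/\|\Sigma\|$. Along each residue class $j$ modulo $H$, the process
$$\exp\Big(\pm\vartheta\sum d_k^\top r_{k+H}-\tfrac12\vartheta^2\|\Sigma\|\sum\|d_k\|^2\Big)$$
is a nonnegative supermartingale starting at 1. Let $X_j^\pm$ be the supremum of its exponent. The maximal inequality gives $\mathbb P(X_j^\pm>x)\le e^{-x}$, so $\mathbb Ee^{X_j^\pm/2}\le2$.

By convexity, $\mathbb E\exp\big(\sum_jX_j^\pm/(2H)\big)\le2$. So with probability at least $1-\delta/2$, both sums $\sum_jX_j^\pm$ are at most $2H\log(8/\delta)$. Adding the residue classes gives, for all $N$,
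$$2\Big|\sum_{k=T+1}^Nd_k^\top r_{k+H}\Big|\le\eta\mathcal L_N+4\eta^{-1}H\|\Sigma\|\log(8/\delta).$$
The lemma follows from (3). ∎
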